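\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\solve}{\mathit{solve}}
\newcommand{\clause}{\mathit{clause}}
\newcommand{\true}{\mathit{true}}
\newcommand{\ce}{\mathit{ce}}

\title{On termination of double extended meta-interpreters:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{double extended meta-interpreter} is the ``vanilla'' meta-interpreter
with extra arguments and auxiliary body atoms. Serebrenik and De Schreye proved
two results on such interpreters, for definite programs under the leftmost
selection rule. A terminating query still terminates when it is interpreted,
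provided that the auxiliary calls terminate. Conversely, termination of the
meta-query implies termination of the interpreted query, provided that the
interpreter and the meta-query are \emph{restricted}: roughly, the additions
neither fail nor interfere with unification.

We give short proofs of both results, using only the lifting lemma and
K\"onig's lemma. The first proof erases the additions from a derivation. The
second makes the interpreted query ground, so that the additions cannot bind
its variables. No acceptability condition, semantics of computed answers or
earlier result on ``vanilla'' is needed.
\end{abstract}

\section{Introduction}

Tracers, debuggers and explanation tools for logic programs are often written
as meta-interpreters. One expects such a tool to terminate on the same queries
as the program that it runs.

\begin{example}\label{ex:vanilla}
The usual starting point is the ``vanilla'' meta-interpreter $M_0$, which reads
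the interpreted program from the facts for $\clause$:
\begin{align*}
&\solve(\true).\\
&\solve((A,B))\leftarrow \solve(A),\ \solve(B).\\
&\solve(A)\leftarrow \clause(A,B),\ \solve(B).
\end{align*}
With one more argument it builds proof trees \citep{SS}:
\begin{align*}
&\solve(\true,\true).\\
&\solve((A,B),(U,V))\leftarrow \solve(A,U),\ \solve(B,V).\\
&\solve(A,(A\leftarrow V))\leftarrow \clause(A,B),\ \solve(B,V).
\end{align*}
A tracer is obtained by inserting auxiliary atoms into the clause bodies.
\hfill$\Box$
\end{example}

\citet{SDS} call the interpreters that arise in this way \emph{double
extended}. Their main result, which concerns definite programs and the leftmost
selection rule, has two parts. A double extended meta-interpreter does not
\emph{violate} termination if its auxiliary calls terminate (their Theorem~3).
A restricted one does not \emph{improve} termination on restricted queries
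(their Theorem~4). The restrictions require certain extra arguments to be free
variables, and they forbid the auxiliary atoms to fail or to bind a query that
is about to be interpreted. Here, as in the original proof, ``free'' must
exclude sharing with the interpreted query; see Example~\ref{ex:sharing}.

The original proofs characterise termination by well-founded orderings and
transfer these orderings between the given interpreter and $M_0$. To do so they
first compare the calls and the computed answers of the two interpreters. We
prove both theorems without either comparison.

For the first theorem, we erase from a meta-query everything but the first
arguments of $\solve$. What remains is a query to the interpreted program. The
auxiliary atoms can only instantiate it, and instantiation never increases the
height of its LD-tree. For the second theorem, it is enough to imitate one
finite derivation at a time, and each finite derivation is also available to
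some ground instance of the query. A ground query has no variables to bind, so
it does not matter \emph{which} answers the recursive calls return, as long as
they return one.

Section~\ref{sec:prelim} proves the form of the lifting lemma that we use, and
Section~\ref{sec:defs} defines the meta-programs. The two theorems are proved
in Section~\ref{sec:de}, with the result for $M_0$ as a corollary.
Section~\ref{sec:concl} compares the proofs with earlier work.

\section{Preliminaries}\label{sec:prelim}

Our terminology is that of \citet{Apt}. A \emph{program} is a finite set of
definite clauses, over a fixed language with at least one constant. Queries are
finite, possibly empty, sequences of atoms. An \emph{LD-derivation} always
selects the leftmost atom, and it may stop at any point. Its \emph{length} is
the number of its steps, and it is \emph{successful} if it ends in the empty
query. The \emph{calls} of $Q$ are the atoms selected in its LD-tree. The query
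$Q$ \emph{terminates} if this tree is finite, and \emph{fails} if the tree is
finite and has no successful branch.

The \emph{height} $h_P(Q)$ is the supremum of the lengths of the LD-derivations
of $Q$ with respect to $P$. By K\"onig's lemma, three properties are
equivalent: $Q$ terminates, $Q$ has no infinite LD-derivation, and $h_P(Q)$ is
finite.

From the selection of an atom until that atom is solved, an LD-derivation is
just an LD-derivation of the atom, with the rest of the query carried along and
instantiated. In particular, if $Q$ terminates, then every call selected after
the first step has height less than $h_P(Q)$.

It is convenient to have a form of resolution without unification. We write
\[
(H,R)\Rightarrow(K,R)
\]
if $H\leftarrow K$ is an instance of a clause of $P$ and $R$ is a query. A
\emph{reduction} is a finite sequence of such steps. Its length and success are
defined as for derivations. Applying a substitution to all the queries of a
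reduction gives a reduction again. The next lemma is a version of the classical
lifting lemma \citep{Lloyd,Apt}.

\begin{lemma}\label{lem:lift}
A query $Q$ has an LD-derivation of length $N$ if and only if some instance of
$Q$ has a reduction of length $N$. The same holds for successful derivations
and successful reductions.
\end{lemma}

\begin{proof}
Let $Q=Q_0,\ldots,Q_N$ be an LD-derivation with mgus
$\theta_1,\ldots,\theta_N$. Then $Q_{i-1}\theta_i\Rightarrow Q_i$ for each $i$,
so the queries $Q_i\theta_{i+1}\cdots\theta_N$, $0\le i\le N$, form a
reduction.

Conversely, let an instance of $Q=(A,R)$ reduce in one step to $Q'$, by an
instance of a clause $H\leftarrow K$. Rename the clause apart from $Q$. Then a
single substitution $\tau$ satisfies $A\tau=H\tau$ and $(K,R)\tau=Q'$. Hence
$A$ and $H$ have an mgu $\theta$, and $Q'$ is an instance of the resolvent
$(K,R)\theta$. Repeat this for each step of the reduction.

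In both constructions the last query of the reduction is an instance of the
last query of the derivation, so success is preserved.
\end{proof}

By the lemma, derivations \emph{lift}: if $Q\theta$ has a (successful)
LD-derivation of length $N$, then so has $Q$. We also obtain
\begin{equation}\label{eq:height}
h_P(Q\theta)\le h_P(Q),\qquad\text{and}\qquad
h_P(Q')+1\le h_P(Q)\ \text{ if }\ Q\theta\Rightarrow Q'.
\end{equation}
For the second inequality, put the step $Q\theta\gamma\Rightarrow Q'\gamma$ in
front of any reduction of an instance $Q'\gamma$.

\section{Basic definitions}\label{sec:defs}

The atoms of the \emph{interpreted program} $P$, and of the \emph{interpreted
queries} posed to it, serve as terms of the meta-program. Their predicate
symbols differ from $\true$ and from the comma. We identify an interpreted
query with the term that codes it. The empty query is coded by $\true$, a
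single atom by itself, and a longer query by the conjunction $(G_1,G_2)$ of its
first atom and the code of the rest. Let $c(G)$ be the number of symbols
$\true$ and comma that the coding of $G$ introduces. Then $c(G\theta)=c(G)$ for
every $\theta$.

The following two notions are those of \citet{SDS}. Barred letters denote
finite, possibly empty, sequences.

\begin{definition}
A \emph{double extended meta-interpreter} $D$ consists of three clauses
\begin{align}
\solve(\true,\bar t_1)&\leftarrow \bar C_1. \tag{S1}\\
\solve((A,B),\bar t_2)&\leftarrow \bar D_1,\ \solve(A,\bar t_3),\
   \bar D_2,\ \solve(B,\bar t_4),\ \bar C_2. \tag{S2}\\
\solve(A,\bar t_5)&\leftarrow \bar D_3,\ \clause(A,B,\bar s),\
   \bar D_4,\ \solve(B,\bar t_6),\ \bar C_3. \tag{S3}
\end{align}
and of clauses built from \emph{auxiliary} atoms, that is, atoms whose
predicate is neither $\solve$ nor $\clause$. Here $A$ and $B$ are distinct
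variables, the $\bar t_i$ are sequences of $n\ge0$ terms, $\bar s$ is a
sequence of $k\ge0$ terms, and the $\bar C_i$ and $\bar D_i$ are sequences of
auxiliary atoms.
\end{definition}

\begin{definition}
A \emph{clause-encoding} $\ce^D(P)$ consists of one fact $\clause(H,K,\bar r)$
for each clause $H\leftarrow K$ of $P$, where $\bar r$ is a sequence of $k$
terms that may depend on the clause.
\end{definition}

From now on we fix $D$, $P$ and an encoding, and write $\Pi=D\cup\ce^D(P)$ for
the \emph{meta-program}. An auxiliary atom has the same LD-tree with respect to
$\Pi$ as with respect to $D$. All reductions below are with respect to $P$.

\section{Double extended meta-interpreters}\label{sec:de}

\subsection{Non-violating LD-termination}

In this direction the extra arguments are arbitrary, and the auxiliary atoms
may fail or bind any variable.

\begin{theorem}[{\citealp[Theorem~3]{SDS}}]\label{thm:nv}
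Let $D$ be a double extended meta-interpreter, $Q$ an interpreted query that
terminates with respect to $P$, and $\bar u$ a sequence of $n$ terms. If all
auxiliary calls of $\solve(Q,\bar u)$ terminate, then $\solve(Q,\bar u)$
terminates with respect to $\Pi$.
\end{theorem}

\begin{proof}
Suppose that $\solve(Q,\bar u)$ has an infinite LD-derivation. Let
$R_0,R_1,\ldots$ be those of its queries that begin with a $\solve$ atom. There
are infinitely many of them. Otherwise, consider the query that follows the
last one. One of its finitely many atoms is selected and never solved, which
gives a non-terminating call to a predicate other than $\solve$. But the
auxiliary calls terminate, and $\clause$ is defined by facts.

Let $L_i$ be the list of the first arguments of the $\solve$ atoms of $R_i$,
from left to right. Thus $L_0=[Q]$. Suppose that $L_i=[G\,|\,L]$ consists of
interpreted queries, and let $\theta$ be the composition of the mgus between
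$R_i$ and $R_{i+1}$. Only the first of these steps removes or introduces
$\solve$ atoms. There are three cases, according to the clause that it uses.
\begin{itemize}
\item[(S1)] $G=\true$ and $L_{i+1}=L\theta$.
\item[(S2)] $G=(G_1,G_2)$ and $L_{i+1}=[G_1,G_2\,|\,L]\theta$.
\item[(S3)] $L_{i+1}=[B\,|\,L]\theta$. The $\clause$ atom precedes the
recursive call, so it is resolved with a fact before $R_{i+1}$ is reached.
Hence $G\theta\leftarrow B\theta$ is an instance of a clause of~$P$.
\end{itemize}
By induction, every $L_i$ consists of interpreted queries. Let $Q_i$ be their
concatenation, and let $c_i$ be the sum of their values of $c$.

In the first two cases $Q_{i+1}=Q_i\theta$ and $c_{i+1}=c_i-1$. In the third
case $Q_i\theta\Rightarrow Q_{i+1}$. Since $h_P(Q_0)$ is finite,
\eqref{eq:height} shows that the pairs $(h_P(Q_i),c_i)$ form an infinite,
lexicographically decreasing sequence in $\mathbb N^2$. This is impossible.
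\end{proof}

\subsection{Non-improving LD-termination}

The converse needs further hypotheses, since a failing auxiliary atom, or a
clash between extra arguments, can cut off an infinite derivation.

Call the first argument of $\solve$ and the first two arguments of $\clause$
the \emph{main} arguments. An atom of either predicate is \emph{open} if its
other arguments are distinct variables that do not occur in the main ones. We
say that $D$ has \emph{open heads} if each of $\bar t_1$, $\bar t_2$,
$\bar t_5$ consists of distinct variables other than $A$ and $B$.

To unify an open atom with a variable-disjoint atom of the same predicate, one
unifies the main arguments and then binds the remaining variables of the open
atom. These variables occur nowhere else in the two atoms. The second stage
therefore cannot fail, and it does not change the main arguments.

\begin{definition}\label{def:restricted}
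A query $\solve(Q,\bar u)$, where $Q$ is any interpreted query, is
\emph{restricted} if it is open or $D$ has open heads. The interpreter $D$ is
\emph{restricted for $P$} (with the given encoding) if the following hold in
the LD-tree of every restricted query with respect to $\Pi$.
\begin{itemize}
\item[(R1)] Either $D$ has open heads or all calls to $\solve$ are open. Either
all facts of $\ce^D(P)$ are open or all calls to $\clause$ are open.
\item[(R2)] No auxiliary call fails.
\item[(R3)] Solving $\bar D_3$ or $\bar D_4$ leaves the current value of $B$
unchanged.
\end{itemize}
\end{definition}

These conditions are weakenings of the three conditions in Definition~14 of
\citet{SDS}. Their first condition asks that both kinds of calls be open, or
else both the heads and the facts. Their second is (R2) for all programs, all
interpreted queries and all extra arguments. Their third is (R3) for all four
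sequences $\bar D_i$, and for $A$ as well as $B$. An interpreter that is
restricted in their sense is thus restricted for every $P$. The restricted
queries are those of their Definition~15.

Openness spells out their phrase ``linear sequence of free variables''. Their
proof of Theorem~4 also takes these variables to be fresh, and the theorem
would be false otherwise.

\begin{example}\label{ex:sharing}
Consider the proof-tree interpreter of Example~\ref{ex:vanilla}. When one of
its clauses is applied to an open call, the variables $U$ and $V$ are neither
bound nor passed to another call before their own calls are reached. Hence (R1)
holds, and (R2) and (R3) are vacuous. Now let $P=\{p(0)\leftarrow p(0)\}$. The
query $p(X)$ does not terminate. However, $\solve(p(X),X)$, whose extra
argument is a variable shared with $p(X)$, fails. \hfill$\Box$
\end{example}

Even a restricted interpreter can bind variables of the interpreted query.

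\begin{example}
Append $\mathit{try}(A)$ to the last clause of $M_0$, and add the facts
$\mathit{try}(Z)$ and $\mathit{try}(p(0))$. The result is restricted for every
program. For $P=\{p(X)\}$, the query $\solve((p(Y),q(Y)))$ calls both
$\solve(q(Y))$ and $\solve(q(0))$. So an arbitrary answer for the first
conjunct need not leave the second conjunct as $P$ would. \hfill$\Box$
\end{example}

This problem does not arise for ground conjunctions. The proof of the next
lemma therefore passes to a ground instance at every level of the induction.

\begin{lemma}\label{lem:imitate}
Let $D$ be restricted for $P$, and let $T=\solve(G,\bar u)$ be a restricted
query that terminates with respect to $\Pi$. If an instance of $G$ has a
reduction of length $N$, then $T$ has an LD-derivation of length at least $N$,
which is successful if the reduction is.
\end{lemma}

\begin{proof}
We use induction on $h_\Pi(T)$. By instantiating the reduction, we may suppose
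that it starts from a ground instance $G\gamma$, where $\gamma$ acts only on
the variables of $G$. The query $T\gamma$ is again restricted, its height is at
most that of $T$, and its derivations lift to $T$. Replacing $T$ by $T\gamma$,
we may therefore assume that \emph{$G$ is ground and the reduction starts from
$G$.}

Resolve $T$ with (S1), (S2) or (S3), according as $G$ is $\true$, a conjunction
or an atom. Since $T$ is restricted, the unification succeeds. In (S2) it binds
$A$ and $B$ to the two conjuncts of $G$. In (S3) it binds $A$ to $G$ and leaves
$B$ unbound.

We continue through the clause body from left to right. Every call that we
reach has height less than $h_\Pi(T)$. An auxiliary call thus terminates, so by
(R2) it has a successful derivation, and we follow any such derivation. The
calls to $\solve$ below are restricted by (R1), so the induction hypothesis
applies to them.

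\begin{itemize}
\item \emph{$G=\true$.} Then $N=0$, and solving $\bar C_1$ completes a
successful derivation.

\item \emph{$G=(G_1,G_2)$.} The reduction consists of a reduction of $G_1$, of
length $N_1$ say, followed, if that one is successful, by a reduction of $G_2$
of length $N-N_1$. As $G_1$ and $G_2$ are ground, no binding changes them.

Solve $\bar D_1$. The induction hypothesis gives a derivation of the first
recursive call with at least $N_1$ steps. If the reduction of $G_1$ is not
successful, then $N_1=N$ and we are done. Otherwise this derivation is
successful. We then solve $\bar D_2$, and the induction hypothesis gives at
least $N-N_1$ further steps from the second recursive call. If the whole
reduction is successful, these steps solve the second call, and we finish by
solving $\bar C_2$.

\item \emph{$G$ is an atom.} If $N=0$ there is nothing to prove. Otherwise the
reduction begins with $G\Rightarrow K'$, where $G\leftarrow K'$ is an instance
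of a clause $H\leftarrow K$ of $P$.

Solve $\bar D_3$. By (R3), $B$ is still unbound. Resolve the call to $\clause$
with the fact that encodes $H\leftarrow K$, renamed apart. By (R1) one of these
two atoms is open. So the step succeeds and binds $B$ to $K\mu$, where $\mu$ is
an mgu of $G$ and $H$. Note that $K'$ is an instance of $K\mu$.

Solve $\bar D_4$. By (R3), the recursive call has $K\mu$ as its first argument.
Apply the induction hypothesis to this call and the remaining $N-1$ steps of
the reduction. Together with the initial step, this gives a derivation of $T$
with at least $N$ steps. If the reduction is successful, the recursive call is
solved, and we finish by solving $\bar C_3$. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}[{\citealp[Theorem~4]{SDS}}]\label{thm:ni}
Let $D$ be a double extended meta-interpreter that is restricted for $P$. If a
restricted query $\solve(Q,\bar u)$ terminates with respect to $\Pi$, then $Q$
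terminates with respect to $P$.
\end{theorem}

\begin{proof}
If $Q$ has an LD-derivation of length $N$, then an instance of $Q$ has a
reduction of length $N$, by Lemma~\ref{lem:lift}. Lemma~\ref{lem:imitate} gives
$N\le h_\Pi(\solve(Q,\bar u))$. Hence
$h_P(Q)\le h_\Pi(\solve(Q,\bar u))<\infty$.
\end{proof}

All calls of a terminating query terminate, so the two theorems combine as
follows.

\begin{corollary}\label{cor:iff}
Let $D$ be restricted for $P$. A restricted query $\solve(Q,\bar u)$ terminates
with respect to $\Pi$ if and only if its auxiliary calls terminate and $Q$
terminates with respect to~$P$.
\end{corollary}

\begin{corollary}
For every definite program $P$, an interpreted query $Q$ terminates with
respect to $P$ if and only if $\solve(Q)$ terminates with respect to
$M_0\cup\ce^{M_0}(P)$.
\end{corollary}

\begin{proof}
There are no extra arguments and no auxiliary atoms, so
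Corollary~\ref{cor:iff} applies.
\end{proof}

By Example~\ref{ex:sharing}, the same equivalence holds for the proof-tree
interpreter and the query $\solve(Q,V)$, where the variable $V$ does not occur
in $Q$.

\section{Conclusion}\label{sec:concl}

We have proved the two termination theorems for double extended
meta-interpreters, one by a lexicographic descent and the other by a single
induction. The theorems and the class of interpreters are due to \citet{SDS},
who generalised the extended meta-interpreters of \citet{MDS}. Non-violation
for $M_0$ was proved earlier by \citet{PR}. Correctness of $M_0$ was studied by
\citet{LR} and \citet{Kalsbeek}, among others.

The only previous proof of the two theorems that we know is the original one.
It relies on the equivalence of termination and order-acceptability, on the
results of Pedreschi and Ruggieri and of Levi and Ramundo, and on the
$s$-semantics of \citet{BGLM}. On this basis it establishes two correspondences
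between call sets, a soundness lemma, a completeness lemma, and the existence
and structure of minimal orderings. It then constructs and verifies three
orderings, one for $M_0$ and one for each theorem. None of these ingredients is
used above. That approach does serve a further purpose, the reuse of a given
ordering in an automatic termination proof, which we have not pursued. Nor have
we treated negation or the ground representation, which Serebrenik and De
Schreye discuss separately.

Our tools are classical. Resolution with clause instances and without explicit
substitutions appears, for example, in \citet{GHMLR}, who relate it to earlier
work of St\"ark and use it to compare successful small-step and big-step
derivations. Measuring a query by its LD-tree, and studying termination through
ground instances, are familiar from \citet{AP}. Reading a sequence of $\solve$
atoms as one interpreted query is the idea behind the ``partitions'' in
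Appendix~A of \citet{SDS}. The simplification comes from applying the height
directly to that query in Theorem~\ref{thm:nv}, and from grounding inside the
induction in Lemma~\ref{lem:imitate}, which removes the need to describe the
computed answers of the meta-program.

\end{document}
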